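# The Weighted Markov-Dubins Problem on a Sphere: Counting the Turns of an Optimal Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, a curvature-constrained path that minimizes length plus a penalty on turning never needs more than five segments. This article asks how many it needs on the unit sphere, for a vehicle with the same curvature bound $U>0$ and the same penalty $\mu>0$ in both turning directions. Let $\theta$ be the angle between the oriented great circles tangent to the initial and final configurations, and let $\alpha\in(0,\pi/2)$ solve $\tan\alpha-\alpha=\pi/(2\mu U)$. It is shown that every optimal path has $\theta/(2U\sin\alpha)$ turns, up to an error bounded by an absolute constant, and that its cost is within $21$ of $\mu\theta/\cos\alpha$. Hence, for fixed $U$ and $\theta>0$, the number of turns is unbounded as turning becomes more expensive: it grows like $\theta\,(\mu/(12\pi U^2))^{1/3}$. For $\mu<U$, short arcs of the intermediate curvature $\mu$ are also shown to be optimal.

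## I. Introduction

A vehicle that moves forward at unit speed with bounded curvature is a standard model in path planning. Its shortest planar paths have at most three segments [1]. Kumar, Darbha, Manyam, and Casbeer [2] added a penalty proportional to the angle turned. They obtained $21$ candidate paths, each made of at most five straight segments and tightest turns. The same list serves for every penalty, however large. The present article examines whether this independence of the penalty survives on a sphere.

Without a penalty, the spherical problem has been studied in [3], [4], and [5], the last of which lists the candidate paths for turning radii up to $\sqrt3/2$. It is a time-optimal problem on $SO(3)$, whose maximal number of switchings is of order $1/U$ for small $U$ [6], [7]. With a penalty, the same equations describe the reorientation of a circular orbit by bounded normal thrust, at a cost combining time and impulse. Necessary conditions and numerical solutions for such problems are given in [8], [9]. It is also familiar in astrodynamics that a burn loses efficiency through its finite duration [10], so that dividing it saves fuel. To the author's knowledge, the number of turns of a globally optimal path has not been determined for the weighted problem.

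In this article, that number is determined up to an absolute additive constant. The result holds for all configurations and all $\mu,U>0$, with left and right turns treated alike. It follows that, even for fixed $U$, no finite list of path types serves all penalties. The proof uses Pontryagin's Maximum Principle (PMP) [11] with a division into cases like that of [2], and a reflection argument of the kind used for Maxwell points of elasticae [12]. The count then comes from an exact decomposition of the cost and an exchange that adds or removes two turns.

Section II states the problem, and Section III contains the theorems and their proofs. An example is discussed in Section IV, and Section V concludes.

## II. Problem Formulation

A configuration is a matrix $g=[X\ T\ N]\in SO(3)$. Here $X$ is the position, $T$ is the heading, and $N=X\times T$ is the *pole* of the oriented great circle tangent to the motion. Given $\mu,U>0$ and configurations $g_i,g_f$, the problem is to minimize

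$$J=\int_0^{t_f}(1+\mu|u|)\,dt \tag{1}$$

over $t_f\ge0$ and measurable $u$, subject to

$$\dot X=T,\quad \dot T=-X+uN,\quad \dot N=-uT,\quad |u|\le U,\quad g(0)=g_i,\quad g(t_f)=g_f. \tag{2}$$

A feasible path is constructed in the proof of Theorem 7. Since $t_f\le J$, the dynamics are affine in $u$, and the integrand is convex, an optimal path exists by weak compactness.

A *segment* is a maximal interval on which $u$ is constant. Segments with $u=U,-U,0$ are denoted by $L,R,S$. A *turn* is a segment with $u\neq0$, and it is *interior* if it is neither the first nor the last turn. The *plane change* $\theta\in[0,\pi]$ of a path is the angle between its initial and final poles.

Let $Z(a)$ and $K(a)$ be the rotations by $a$ about the third and first coordinate axes. The *displacement* $g_i^{-1}g_f$ of a path has the form $Z(a)K(\theta)Z(b)$. An $S$ segment of length $s$ has displacement $Z(s)$. Replacing $u$ by $-u$ conjugates the displacement by $Z(\pi)$.

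The results are expressed through $\alpha\in(0,\pi/2)$, $q$, $\Lambda$, and $\nu$, defined by

$$\tan\alpha-\alpha=\frac{\pi}{2\mu U},\qquad q=U\sin\alpha,\qquad \Lambda=\frac{\mu}{\cos\alpha},\qquad \nu=\frac{\theta}{2q}. \tag{3}$$

The first equation is equivalent to

$$U\int_0^\alpha(\Lambda\cos\xi-\mu)\,d\xi=\frac\pi2. \tag{4}$$

The integrand is concave and decreases from $\Lambda-\mu$ to $0$, so $\pi/2\le U\alpha(\Lambda-\mu)\le\pi$. Since $q\le U\alpha\le\pi q/2$,

$$1/q\le\Lambda-\mu\le\pi/q. \tag{5}$$

All constants implied by $O(\cdot)$ are absolute.

## III. Characterization of the Optimal Paths

An optimal path contains no full circle, since the circle could be deleted. The effect of a shorter turn is computed first.

**Lemma 1.** *Consider a turn with $u=\pm\kappa$, $0<\kappa\le U$, whose length $2x$ is less than a full circle. Its displacement is $Z(\chi)K(\pm2P)Z(\chi)$, where the phase $\chi\in(0,\pi)$ and the angle $P\in(0,\pi/2)$ satisfy*

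$$x=\int_0^\chi\frac{d\xi}{1+\kappa^2\sin^2\xi},\qquad P=\arctan(\kappa\sin\chi)=\int_0^\chi\frac{\kappa\cos\xi\,d\xi}{1+\kappa^2\sin^2\xi}. \tag{6}$$

*Proof.* Let $u=\kappa$ and $\Omega=\sqrt{1+\kappa^2}$. The turn has the quaternion $\cos\Omega x+\Omega^{-1}\sin\Omega x\,(\kappa\mathbf i+\mathbf k)$. The quaternion of $Z(\chi)K(2P)Z(\chi)$ is

$$\cos P\,(\cos\chi+\mathbf k\sin\chi)+\mathbf i\sin P. \tag{7}$$

The two agree when $\tan P=\kappa\sin\chi$ and $\cot\chi=\Omega\cot\Omega x$. Differentiating these relations gives (6). The case $u=-\kappa$ follows by conjugation. ∎

Henceforth $\Omega=\sqrt{1+U^2}$.

### A. Candidate paths

The system is left-invariant, with angular velocity $N+uX$. Hence, PMP provides $e\in\{0,1\}$ and a constant $p\in\mathbb R^3$, not both zero, such that an optimal control maximizes

$$H=p\cdot(N+uX)-e(1+\mu|u|)$$

and the maximum is zero. Let $(\beta,\gamma,h)=(p\cdot X,\,p\cdot T,\,p\cdot N)$. Then

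$$\dot\beta=\gamma,\qquad \dot\gamma=-\beta+uh,\qquad h=e-U\max(|\beta|-e\mu,\,0). \tag{8}$$

Moreover, $u=0$ where $|\beta|<e\mu$, and $u=U\operatorname{sgn}\beta$ where $|\beta|>e\mu$.

For $w\in(0,\infty]$, define $z\in(0,\pi/2]$ and $\chi\in(0,\pi)$ by

$$\cot z=\mu/w,\qquad \cot\chi=(\mu-U)/w. \tag{9}$$

A path is called *regular with parameter $w$* if it is a subpath of the periodic path $\cdots LSRS\cdots$ whose turns have phase $\chi$ and whose $S$ segments have length $\pi-2z$. For $w=\infty$, the $S$ segments are absent.

**Proposition 2.** *An optimal path is regular, or it has at most five segments, of which at most four are turns.*

*Proof.* *Case 1: $e=0$.* The zeros of $\beta$ are simple, since $\beta=\gamma=0$ would give $p=0$. By (8), $\ddot\beta=-\Omega^2\beta$. Thus the path is regular with $w=\infty$.

*Case 2: $e=1$.* Whenever $|\beta|=\mu$, one has $h=1$ and $\gamma^2=|p|^2-1-\mu^2$.

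*Case 2.1: $|p|^2<1+\mu^2$.* Here $|\beta|$ never equals $\mu$, so there is a single segment.

*Case 2.2: $|p|^2=1+\mu^2+w^2$ with $w>0$.* The levels $\beta=\pm\mu$ are crossed with $|\dot\beta|=w$. Between them $\ddot\beta=-\beta$, and the passage from one to the other takes time $\pi-2z$. On a left turn entered at $t=0$, (8) gives

$$\beta-\mu=\frac w\Omega\sin\Omega t+\frac{U-\mu}{\Omega^2}(1-\cos\Omega t). \tag{10}$$

The first positive zero $t=2x$ satisfies $\Omega\cot\Omega x=(\mu-U)/w$. Right turns are symmetric, so the path is regular.

*Case 2.3: $|p|^2=1+\mu^2$.* Consider a maximal interval with $|\beta|\ne\mu$ that contains neither $0$ nor $t_f$. At its ends $\gamma=0$. If $|\beta|>\mu$ on it, then (10) with $w=0$ shows that it is a full circle, which is excluded. Otherwise it is a great circular arc $S_\pi$ of length $\pi$. Hence there are finitely many such intervals.

On an interval with $\beta\equiv\pm\mu$, (8) gives $u=\pm\mu$. Denote such an arc by $M$. A subpath $S_\pi MS_\pi$, with $M$ possibly trivial, has the same displacement as the mirror image of $M$ and costs $2\pi$ more. Therefore the path is $D_1MS_\pi MD_2$ with $D_1,D_2\in\{L,R,S\}$, where some pieces may be absent. ∎

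Arcs of intermediate curvature are not optimal in the plane [2]. On the sphere, they cannot be discarded. (Singular extremals for $L^1$ costs are studied in general in [13].)

**Proposition 3.** *If $\mu<U$, every sufficiently short arc with $u\equiv\mu$ is the unique optimal path between its end configurations.*

*Proof.* Foliate a small disc around the initial point by circles of geodesic curvature $\mu$, one of which contains the arc. Let $Y$ be their unit tangent field, $\omega$ its dual form, and $\varpi$ the connection form of $Y$. A path at angle $\zeta$ to $Y$ has $u=\dot\zeta+\varpi(T)$. The forms $d\omega$ and $d\varpi$ are $\mu$ and $-1$ times the area form, so $\omega+\mu\varpi$ is exact on the disc.

The arc of length $s$ costs $(1+\mu^2)s$. For small $s$, a competitor of no greater cost stays in the disc and has $|\zeta|<\pi$, so $\zeta$ vanishes at both ends. Its cost is at least

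$$\int(1+\mu u)\,dt=\int(1-\cos\zeta)\,dt+\int(\omega+\mu\varpi)=\int(1-\cos\zeta)\,dt+(1+\mu^2)s .$$

Hence $\zeta\equiv0$, and the competitor is the given arc. ∎

### B. Geometry of regular paths

For a parameter $w$, let $x$ and $P$ be given by (6) with $\kappa=U$, and set

$$A=\sqrt{\mu^2+w^2},\qquad \lambda=\sqrt{1+A^2},\qquad \psi=\chi-z,\qquad B=Z(\psi)K(2P)Z(\psi).$$

By (9), $A\sin\psi=\mu\sin\chi-w\cos\chi=\tan P$. By (7), the quaternion of $B$ is therefore $\cos P\,[\cos\psi+\sin\psi\,(A\mathbf i+\mathbf k)]$. Thus $B$ is the rotation about $(A,0,1)$ by an angle $2\eta\in(0,2\pi)$, where

$$\cot\psi=\frac{A^2-\mu U}{Uw},\qquad \cot\eta=\frac{\cot\psi}{\lambda},\qquad \sin\eta=\frac\lambda A\sin P. \tag{11}$$

At $w=\infty$, these quantities are defined by their limits: $\psi=0$, $\lambda/A=1$, and $\eta=P=\arctan U$.

**Lemma 4.** *Along a regular extremal, each complete turn rotates the pole about $p$ by $2\eta$. Moreover, $k$ consecutive complete turns beginning with $L$, together with the $S$ segments between them, have displacement $Z(z)B^kZ(z+(k-1)\pi)$.*

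*Proof.* A complete left turn has displacement $Z(z)BZ(z)$. At its initial configuration $g$, one has $(\beta,\gamma,h)=(\mu,w,1)$. Hence $p$ has coordinates $(A,0,1)$ in the frame $gZ(z)$, which is the axis of $B$. For $w=\infty$, these coordinates are a positive multiple of $(1,0,0)$. This proves the first claim for left turns, and conjugation by $Z(\pi)$ gives it for right turns. The second claim follows by multiplying the displacements. ∎

**Lemma 5.** *An optimal path with $n\ge5$ turns satisfies $(n-3)\eta<\pi$.*

*Proof.* The path is regular, and $\beta^2+\gamma^2>0$ along it. The azimuth of $N$ about $p$ has derivative $|p|u\beta/(\beta^2+\gamma^2)$, which is zero on $S$ segments and positive inside turns. By Lemma 4, the azimuth increases by at least $2\eta$ on each complete turn.

Choose $2j+1$ consecutive interior turns with $2j+1\ge n-3$, and place $t=0$ at the midpoint of the central one. On these turns and the segments between them, $u$ is even. Hence $N(-t)$ is the reflection of $N(t)$ in the plane $T(0)^\perp$. This plane contains $N(0)$, and it contains $p$ because $\gamma(0)=0$.

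Suppose that $(2j+1)\eta\ge\pi$. Then the azimuth, measured from $t=0$, first reaches $\pi$ at a time $t_1$ inside or at the end of a chosen turn. At that time $N$ lies in the plane of reflection, so $N(-t_1)=N(t_1)$. The turn in question is not the central one, since the pole does not repeat within less than a full circle.

The displacement over $[-t_1,t_1]$ is a rotation about the third axis, so it commutes with $Z(\pi)$. Replacing $u$ by $-u$ on this interval thus gives another optimal path. There are three possibilities.

- If $t_1$ ends a turn and $w=\infty$, the new path contains a full circle.
- If $t_1$ ends a turn and $w<\infty$, the new path has $n$ turns, two consecutive ones being in the same direction.
- If $t_1$ is inside a turn, the new path has $n+2$ turns, and its interior turns have unequal lengths.

The first is impossible for an optimal path, and the other two contradict Proposition 2. ∎

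### C. Cost of an optimal path

Define the *defect* of a turn as in Lemma 1 by

$$F=\pi+2\mu\kappa x-2\Lambda P=\pi-2\int_0^\chi\frac{\kappa(\Lambda\cos\xi-\mu)}{1+\kappa^2\sin^2\xi}\,d\xi. \tag{12}$$

For a path consisting of $n$ such turns and $S$ segments, summation gives

$$J-\Lambda\theta=(t_f-n\pi)+\sum_{j=1}^nF_j+\Lambda\Big(2\sum_{j=1}^nP_j-\theta\Big). \tag{13}$$

The last term is nonnegative, by the triangle inequality for the poles.

**Lemma 6.** *Every such turn satisfies $F\ge0$ and $F\ge\frac3q(P-2q)$.*

*Proof.* The integrand in (12) is positive only for $\xi<\alpha$, so (4) gives $F\ge0$.

For the second bound, it can be assumed that $\tan P>2q$, so $\sin\chi>2\sin\alpha$. It can also be assumed that $\chi\le\pi/2$, since replacing an obtuse $\chi$ by $\pi-\chi$ preserves $P$ and lowers $F$. Consider the phases $\xi\le\chi$ with $\kappa\sin\xi\ge2q$. For these, $\sin\xi\ge2\sin\alpha$, and so

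$$2(\mu-\Lambda\cos\xi)\ge\Lambda(\cos^2\alpha-\cos^2\xi)\ge3\Lambda\sin^2\alpha\ge3(\Lambda-\mu)\ge3/q .$$

By (6) and (12), $dF/d\xi\ge(3/q)\,dP/d\xi$ on this range. Integration gives $F\ge(3/q)(P-\arctan2q)$. ∎

**Theorem 7.** *For all $\mu,U>0$, an optimal path with plane change $\theta$ and $n$ turns satisfies*

$$|J-\Lambda\theta|\le21,\qquad |t_f-n\pi|\le21,\qquad \nu/2-7\le n\le2\nu+14. \tag{14}$$

*Moreover,*

$$\theta\le2\sum_jP_j\le\theta+41q,\qquad P_j\le16q\ \text{ for every } j. \tag{15}$$

*Proof.* A feasible path is constructed first. If $\theta=0$, one $S$ segment of length less than $2\pi$ suffices. Otherwise, let $P_0=\arctan q$, and write $\theta/2=P_1+\dots+P_k$ with $P_j=P_0$ for $j<k$ and $0<P_k\le P_0$. Take turns $L,R,L,\dots$ with these values of $P$ and phases $\chi_j\le\alpha$. Separate them by $S$ segments of lengths $\pi-\chi_j-\chi_{j+1}$.

By Lemma 1, the displacement is $Z(\chi_1)K(\theta)Z(\chi_k+(k-1)\pi)$. The length is at most $k\pi$, since $x_j\le\chi_j$. Adding an $S$ segment shorter than $2\pi$ at each end gives the required displacement.

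By (4) and (12), $F_k\le\pi$, and for $j<k$,

$$F_j\le\pi-\frac{\pi}{1+q^2}=\pi\sin^2P_0\le\pi P_0 .$$

Hence, by (13), this path costs at most $\Lambda\theta+5\pi+\pi^2/2<\Lambda\theta+21$.

Now consider an optimal path. It is claimed that $t_f-n\pi\ge-20$. This is clear for $n\le4$. For $n\ge5$, let $\bar\chi=\min(\chi,\pi/2)$ and $\bar P=\arctan(U\sin\bar\chi)$. Since $z\le\bar\chi\le\chi$, (6) gives

$$z-x\le\int_0^{\bar\chi}\frac{U^2\sin^2\xi}{1+U^2\sin^2\xi}\,d\xi\le\frac\pi2\sin^2\bar P .$$

Further, $\bar P\le\eta$ by (11). Indeed, if $\chi\le\pi/2$, then $\sin\eta\ge\sin\bar P$. If $\chi>\pi/2$, then $\mu<U$, so $\cot\eta<1/U$. By Lemma 5, $(n-2)\sin^2\bar P\le1+\pi$. Therefore

$$t_f\ge(n-2)(\pi-2z+2x)\ge n\pi-3\pi-\pi^2>n\pi-20 .$$

The first two bounds in (14) now follow from (13), as does

$$\sum_jF_j+\Lambda\Big(2\sum_jP_j-\theta\Big)\le41 .$$

With $\Lambda\ge1/q$ and Lemma 6, this yields (15). It also yields $\theta/2\le\sum_j P_j\le2qn+41q/3$, so $n\ge\nu/2-7$.

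Finally, $\int|u|\,dt\ge\theta$, because $|\dot N|=|u|$. Thus $n\pi-20\le t_f\le(\Lambda-\mu)\theta+21$, and (5) gives $n\le2\nu+14$. ∎

### D. Adding or removing two turns

Theorem 7 determines $n$ up to a factor of two. To remove this factor, regular paths with different parameters are compared. Let

$$c(w)=\pi-2z+2(1+\mu U)x,\qquad G(w)=\tfrac12c-\lambda\eta,$$

where $G$ is defined for finite $w$. Thus $c$ is the cost of one complete turn and one complete $S$ segment.

**Lemma 8.** *One has $c'=2\lambda\eta'$, and $G$ is strictly decreasing. Moreover, there is an absolute $q_0\in(0,1)$ such that, for $q\le q_0$, the parameters $w_\pm=(1\pm q)\mu\tan\alpha$ satisfy*

$$G(w_-)>0>G(w_+),\qquad \eta(w_\pm)=q\,(1+O(q)),\qquad 1/A(w_\pm)=O(q).$$

*Proof.* Let $D=\Omega^2w^2+(\mu-U)^2$. From (9), $z'=\mu/A^2$ and $x'=(\mu-U)/D$. Differentiating $\cot\eta$ in (11), and using $(A^2-\mu U)^2+U^2w^2\lambda^2=A^2D$, gives

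$$\lambda\eta'=\frac{U\left[(\mu^2-2\mu U-1)w^2+\mu(\mu-U)(1+\mu^2)\right]}{A^2D}=\frac{(1+\mu U)(\mu-U)}{D}-\frac{\mu}{A^2}=\frac{c'}2 .$$

Hence $G'=-\eta\lambda'<0$.

By (5), $\mu\tan\alpha=\Lambda\sin\alpha\ge\Lambda-\mu\ge1/q$, and so $U/\Lambda=q/(\Lambda\sin\alpha)\le q^2$. At $w=w_\pm$, for small $q$, it follows that

$$A=\Lambda(1+O(q)),\qquad 1/A=O(q),\qquad U/A=O(q^2),\qquad U\sin z=Uw/A=q\,(1+O(q)).$$

Since $\mu U=O(q^2A^2)$, (11) gives $\psi=O(q/A)$ and $\eta=O(q)$. In particular, $U\psi=O(q^3)$. Hence $U\sin\xi=O(q)$ on $[0,\chi]$, and $P=q(1+O(q))$.

The last relation in (11) gives $\eta=P(1+O(A^{-2}))$. This proves the estimate for $\eta$, and also $\lambda\eta=AP+O(q^2)$. By (6), $x-z=\psi-(\chi-x)=O(q^2)$. Therefore

$$G=\frac\pi2+\mu Ux-AP+O(q^2)=\frac\pi2-\int_0^\chi\frac{U(A\cos\xi-\mu)}{1+U^2\sin^2\xi}\,d\xi+O(q^2).$$

The numerator equals $UA(\cos\xi-\cos z)$. It is nonnegative on $[0,z]$, and it is $O(A\psi q)=O(q^2)$ on $[z,\chi]$. With $f(t)=t-\arctan t$, this gives

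$$G=\frac\pi2-(1+O(q^2))\,\mu Uf(w/\mu)+O(q^2).$$

The function $f$ is convex on $[0,\infty)$, with $f(0)=0$ and $\mu Uf(\tan\alpha)=\pi/2$. Hence $\mu Uf(w_+/\mu)\ge(1+q)\pi/2$ and $\mu Uf(w_-/\mu)\le(1-q)\pi/2$. The signs of $G(w_\pm)$ follow for small $q$. ∎

A *block* consists of $k$ consecutive complete turns of a regular path and the $k+1$ complete $S$ segments adjacent to them. By symmetry, its first turn is taken to be $L$. If $y=k\eta<\pi/2$, then (7) shows that $B^k=Z(\varphi)K(\vartheta)Z(\varphi)$, where $\varphi\in[0,\pi/2)$ and

$$\sin y=\frac\lambda A\sin\frac\vartheta2,\qquad \sin\varphi=\frac1A\tan\frac\vartheta2,\qquad \cos y=\cos\varphi\cos\frac\vartheta2 . \tag{16}$$

Here $\vartheta\le2y$ is the plane change of the block.

Keep $\vartheta$ fixed, and let $I$ be the interval of parameters $v\in(0,\infty]$ with $A(v)>\tan(\vartheta/2)$. On $I$, (16) defines functions $y(v),\varphi(v)\in[0,\pi/2)$. Set

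$$m(v)=y(v)/\eta(v).$$

This is the number of turns of parameter $v$, not necessarily an integer, that produces the plane change $\vartheta$. For the parameter $w$ of the block, $m(w)=k$.

**Lemma 9.** *Suppose that a block with $k\ge4$ and $k\eta<\pi/4$ is optimal, and let $v\in I$ be finite.*

1. *If $G(v)>0$, then $m(v)\ge k-2$.*
2. *If $G(v)<0$ and $\mu\ge1$, then $m(v)\le k+2$.*

*Proof.* The function $\rho=\lambda/A$ has negative derivative, and $P$ is nondecreasing in the parameter by (6) and (9). Where $m>1$, one has $\eta<y<\pi/2$. There, (11) and (16) give

$$(\log m)'=\Big(\frac{\tan y}{y}-\frac{\tan\eta}{\eta}\Big)(\log\rho)'-\frac{\tan\eta}{\eta}(\log\sin P)'<0 .$$

Hence $\{m>1\}$ is an initial subinterval of $I$, on which $m$ is strictly decreasing.

Differentiating (16) gives $\varphi'=\lambda y'$. Together with $c'=2\lambda\eta'$, this shows that $E=mc-2\varphi$ satisfies

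$$E'=(c-2\lambda\eta)\,m'=2Gm'. \tag{17}$$

By Lemma 4, the block has displacement

$$Z(\pi-z+\varphi)\,K(\vartheta)\,Z(\pi-z+\varphi+(k-1)\pi)$$

and cost $kc+\pi-2z$, all evaluated at $w$. Suppose that $m(v_1)=k\pm2$ for some $v_1\in I$, and let the subscript $1$ denote evaluation at $v_1$. Take $k\pm2$ complete turns of parameter $v_1$ with the $S$ segments between them. Attach at each end an $S$ segment of length

$$d=(\pi/2-z)+(\pi/2-z_1)+\varphi-\varphi_1 .$$

If $d\ge0$, this is a path with the same displacement as the block. Its cost is $m_1c_1-(\pi-2z_1)+2d$, which differs from that of the block by $E(v_1)-E(w)$. In each case, it therefore suffices to find $v_1$ with $d\ge0$ and $E(v_1)<E(w)$.

1. Suppose that $m(v)<k-2$. Then $v>w$, and $m(v_1)=k-2$ for some $v_1\in(w,v)$. On $[w,v_1]$, one has $G>0$ and $m'<0$, so $E(v_1)<E(w)$ by (17). Since $\varphi_1\le\varphi$, also $d\ge0$.

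2. Suppose that $m(v)>k+2$. Then $v<w$, and $m(v_1)=k+2$ for some $v_1\in(v,w)$. On $[v_1,w)$, one has $G<0$ and $m'<0$, so again $E(v_1)<E(w)$. For $w=\infty$, this uses the continuity of $E$ at $\infty$. Since $\tan(\vartheta/2)<1\le\mu$, one has $\sin\varphi_1\le\mu/A_1=\cos z_1$. Thus $\varphi_1\le\pi/2-z_1$, and $d\ge0$.

Either case contradicts the optimality of the block. ∎

### E. Number of turns

**Theorem 10.** *There is an absolute constant $C$ such that, for all $\mu,U>0$ and all initial and final configurations, the number $n$ of turns of every optimal path for (1)–(2) satisfies*

$$\left|\,n-\frac{\theta}{2U\sin\alpha}\right|\le C,\qquad\text{where }\ \tan\alpha-\alpha=\frac{\pi}{2\mu U}.$$

*Proof.* If $q>q_0$ or $n\le18$, both $n$ and $\nu$ are bounded by (14). Assume therefore that $q\le q_0$ and $n\ge19$, with $q_0$ small enough that $A(w_\pm)>2$.

The path is regular. Let $k=\lfloor(n-3)/4\rfloor$, so that $k\ge4$ and $n\le6k$. By Lemma 5, $k\eta<\pi/4$. Take a block of $k$ interior turns, with plane change $\vartheta<\pi/2$. As a subpath of an optimal path, it is optimal. Applying (15) to the block and to the whole path gives

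$$\frac{\vartheta}{2q}=k\,\frac Pq+O(1),\qquad \nu=n\,\frac Pq+O(1), \tag{18}$$

where $P$ is the common value for the interior turns.

The parameters $w_\pm$ belong to $I$. By Lemma 8 and (16), $y(w_\pm)=\vartheta/2+O(q^2)$, and hence

$$m(w_\pm)=\frac{\vartheta}{2q}+O(1)=k\,\frac Pq+O(1).$$

Lemma 9(1), applied at $w_-$, gives $k(1-P/q)\le O(1)$. Since $n\le6k$, also $n(1-P/q)\le O(1)$. By (18), $n\le\nu+O(1)$.

If $\mu\ge1$, Lemma 9(2), applied at $w_+$, gives $k(P/q-1)\le O(1)$. In the same way, $n\ge\nu-O(1)$.

If $\mu<1$, Lemma 1 gives $P_j\le U$, so $n\ge\theta/(2U)$. By (5),

$$\nu-\frac{\theta}{2U}=\frac{\theta(1-\sin\alpha)}{2q}\le\frac{\theta\cos^2\alpha}{2q}=\frac{\theta\mu^2}{2q\Lambda^2}\le\frac{\pi q}2 .$$

Hence $n\ge\nu-O(1)$ in this case as well. ∎

**Corollary 11.**

1. *In an optimal path with $n\ge5$ turns, each interior turn has plane change $2q\,(1+O(1/n))$.*
2. *The largest number of segments of an optimal path, over all configurations, is $\pi/q+O(1)$.*
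3. *For fixed $U$ and all sufficiently large $\mu$, every optimal path has*
$$n=\theta\Big(\frac{\mu}{12\pi U^2}\Big)^{1/3}+O(1).$$

*Proof.* By (15), $nP/q=\nu+O(1)$ whenever $n\ge5$. Theorem 10 then gives the first claim.

A path with $n$ turns has at most $2n+1$ segments, and a regular one with $w<\infty$ has at least $2n-1$. Regular paths with $w=\infty$ form countably many smooth families with at most two parameters, so their displacements form a null set in $SO(3)$. Choosing a displacement outside this set, with $\theta$ close to $\pi$, proves the second claim.

Finally, let $a=(3\pi/(2\mu U))^{1/3}$. As $\mu\to\infty$, (3) gives $\sin\alpha=a(1+O(a^2))$. Thus $\nu-\theta/(2Ua)\to0$ uniformly in $\theta$, which proves the third claim. ∎

*Remark.* On a sphere of radius $r$, rescaling replaces $(U,\mu)$ by $(rU,\mu/r)$. This preserves $\alpha$ and multiplies $q$ by $r$. Hence the number of segments stays bounded as $r\to\infty$, consistently with the planar result of [2].

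## IV. Results

The example in [2] asks the vehicle to return to its initial position with its heading reversed. On the sphere, this maneuver has $\theta=\pi$. Table I gives $\nu$ and the range for $n$ guaranteed by (14).

**Table I.** Number of turns needed to reverse the heading.

| $U$ | $\mu$ | $\alpha$ | $\nu$ | Range from (14) |
|---|---|---|---|---|
| $1$ | $1$ | $1.228$ | $1.67$ | $n\le17$ |
| $1$ | $10^3$ | $0.167$ | $9.45$ | $n\le32$ |
| $1$ | $10^6$ | $0.0168$ | $93.7$ | $40\le n\le201$ |
| $0.01$ | $100$ | $1.228$ | $166.8$ | $77\le n\le347$ |

The growth has a simple interpretation. During a turn, the pole moves along a small circle, so a long turn wastes part of its effort. Shorter turns waste less, but each additional one requires about half a revolution of travel. Equation (3) expresses this balance, since $\alpha$ minimizes $(\pi+2\mu Ua)/(2U\sin a)$ over $a\in(0,\pi/2)$, and the minimum is $\Lambda$.

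As $\mu\to0$, $\nu$ tends to $\theta/(2U)$. The leading term $\pi/(4U)$ stated in [7] for the unweighted problem is the value of this expression at $\theta=\pi/2$, the largest angle between unoriented planes. Planes are oriented here, and for $\theta=\pi$, Lemma 1 alone forces at least $\pi/(2\arctan U)$ turns.

## V. Conclusion

For the weighted Markov-Dubins problem on the unit sphere, with equal bounds and penalties in the two turning directions, the cost, the length, and the number of turns of every optimal path were determined up to absolute additive constants. The planar five-segment bound does not carry over: for a fixed curvature bound and a nonzero plane change, the number of turns grows like the cube root of the penalty. The constants in Theorem 7 are explicit, whereas the one in Theorem 10 was not computed. Its best value, and the case of unequal left and right penalties, remain open.
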